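# Worst-case cost of nonmonotone memory in heavy-ball methods based on curve searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study the complexity of the heavy-ball method, globalized by the parabolic curve search of Donnini, Lapucci and Mansueto, on nonconvex functions with $L$-Lipschitz gradient. The known $\mathcal O(\epsilon^{-2})$ bound covers monotone searches only. It also requires the heavy-ball direction to be bounded by a multiple of the gradient norm, which the method does not enforce. We remove both restrictions.

Take a stepsize $\alpha$, a momentum $\beta\in(0,1)$, an initial curve velocity $-\eta\nabla f$ with $0<\eta\le\alpha$, and a max-type test with memory $M\ge0$. We prove that
$$\mathcal O\big((M+1)\,\epsilon^{-2}\min\{\rho^{M/2},\epsilon^{-1/2}\}\big)$$
iterations and function evaluations suffice, where $\rho>1$ is the largest root of $z^2-(1+\beta+\alpha L)z+\beta$. If $\alpha L>4(1-\beta)$ and the Armijo parameter is at most $\beta^2/2$, we construct high-dimensional problems that attain this bound up to a constant factor, for all $M$ and all small $\epsilon$. In this regime the cost of memory is exponential, whereas it is at most linear for line searches.

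We also show that the dependence on $M$ disappears if $\alpha L<2(1-\beta)$, and that it is at most linear if backtracking steps are tested monotonically. Finally, an example shows that the nonmonotone method can have nonstationary accumulation points on a strongly convex function.

**Mathematics Subject Classification:** 90C26 · 90C30 · 65Y20

## 1 Introduction

We consider the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is bounded below, possibly nonconvex, and $L$-smooth, i.e., $\nabla f$ is Lipschitz continuous with constant $L>0$. We count the iterations needed to reach $\|\nabla f(x^k)\|<\epsilon$. Gradient descent needs $\mathcal O(\epsilon^{-2})$ of them, and in high dimension no first-order method does better [1].

Polyak's heavy-ball method [15] takes the step
$$s_k=-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1}).$$
It may fail to converge, even on strongly convex functions [9, 13]. Donnini, Lapucci and Mansueto [5] proposed to globalize it by backtracking along a parabola that leaves $x^k$ in a gradient-related direction and ends at $x^k+s_k$. The pure heavy-ball step is thus always tried first. They also allow the nonmonotone test of Grippo, Lampariello and Lucidi [11], which compares a trial value with the largest of the last $M+1$ objective values. Related curve searches have since been designed for constrained problems [6, 12].

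The $\mathcal O(\epsilon^{-2})$ bound in [5, Proposition 8] is proved for the monotone test, under the assumption $\|s_k\|\le c\|\nabla f(x^k)\|$. The heavy-ball direction need not satisfy this assumption, since the momentum can be large where the gradient is small.

For nonmonotone *line* searches along gradient-related directions, $\mathcal O(\epsilon^{-2})$ bounds are available [3, 10]. There, each accepted value lies $\Omega(\epsilon^2)$ below the reference value, so memory costs at most a factor $M+1$. The heavy-ball lower bounds of [9, 14] concern convex problems and predetermined coefficients. We are not aware of complexity bounds for the nonmonotone parabolic search of [5].

Our main result determines the worst-case complexity of that method. Let $\beta\in(0,1)$, and let the initial velocity of the parabola be $-\eta\nabla f(x^k)$ with $0<\eta\le\alpha$. Let $f(x^0)-\inf f\le\Delta$, and set
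$$K=\frac{\Delta}{\alpha\epsilon^2},\qquad \rho=\frac{1+\beta+\alpha L+\sqrt{(1+\beta+\alpha L)^2-4\beta}}{2}.\tag{2}$$
For $K\ge1$, we show that the number of iterations is at most a constant times
$$(M+1)\,K\,\min\{\rho^{M/2},K^{1/4}\}.\tag{3}$$
If $\alpha L>4(1-\beta)$ and the Armijo parameter satisfies $\sigma\le\beta^2/2$, we prove a matching lower bound for all $M$ and all large $K$, in a dimension that grows with $K$. The constants depend on neither $M$ nor $K$.

The order $\epsilon^{-2}$ therefore holds for every fixed memory, with no assumption on the size of $s_k$. Under the two conditions above, however, its constant grows like $(M+1)\rho^{M/2}$. Once $M\ge\frac12\log_\rho K$, the complexity is of order $(M+1)\epsilon^{-5/2}$.

The cause is a mismatch between the curve and the test. During $M$ iterations the momentum can grow by a factor of order $\rho^M$. At parameter $t$, the parabola scales the momentum by $t^2$, while the test asks for a decrease proportional to $t$. A single step with $t\approx\rho^{-M/2}$ can then cancel the momentum and land almost at the reference value.

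Section 2 describes the method and collects basic estimates. Section 3 proves the upper bound and gives two situations in which the exponential factor is absent. Section 4 contains the lower bound. Section 5 presents a strongly convex example with nonstationary accumulation points, and Section 6 concludes.

## 2 The heavy-ball method with parabolic searches

Let $x^{-1}=x^0$, $g_k=\nabla f(x^k)$ and $v_k=x^k-x^{k-1}$. Following [5], we set
$$d_k=-\eta g_k,\qquad s_k=-\alpha g_k+\beta v_k,\qquad \gamma_k(t)=x^k+td_k+t^2(s_k-d_k).$$
The next iterate is $x^{k+1}=\gamma_k(t_k)$, where $t_k$ is the largest $t\in\{1,\delta,\delta^2,\dots\}$ such that
$$f(\gamma_k(t))\le R_k+\sigma t\,g_k^\top d_k,\qquad R_k=\max_{0\le j\le\min\{k,M\}}f(x^{k-j}).\tag{4}$$
The monotone search corresponds to $M=0$. The following assumption holds throughout.

**Assumption 1.** The parameters satisfy $0<\eta\le\alpha$ and $\beta,\sigma,\delta\in(0,1)$.

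Replacing $f$ by $y\mapsto f(\alpha\epsilon y)/(\alpha\epsilon^2)$ only rescales the iterates. It turns $(\alpha,\eta,L,\Delta,\epsilon)$ into $(1,\eta/\alpha,\alpha L,K,1)$, which justifies the next definition.

**Definition 1.** The *worst-case complexity* $\mathcal N(M,K)$ is the supremum of the first index $k$ with $\|g_k\|<\epsilon$. The supremum is taken over all dimensions, all $L$-smooth $f$, and all $x^0$ with $f(x^0)-\inf f\le K\alpha\epsilon^2$.

A *constant* is a positive number that depends only on $\alpha L$, $\eta/\alpha$, $\beta$, $\sigma$ and $\delta$. The letters $c$ and $C$ denote constants that may change from line to line.

**In the proofs, and in the auxiliary results about the iterates, we normalize $\alpha=\epsilon=1$.** Then
$$\gamma_k(t)=x^k-a(t)g_k+\beta t^2v_k,\qquad a(t)=\eta t(1-t)+t^2,\tag{5}$$
and $\max\{\eta t,t^2\}\le a(t)\le t$ on $[0,1]$. With $b=\sigma\eta\in(0,1)$, test (4) reads
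$$f(\gamma_k(t))\le R_k-bt\|g_k\|^2.$$

### 2.1 Basic estimates

Let $w=\beta(1-1/\rho)\in(0,1)$. Since $\rho+\beta/\rho=1+\beta+L$, we have
$$\rho=1+L+w,\qquad \beta(\rho-1)=\rho w.\tag{6}$$
We measure the state of the method by
$$G_k=\|g_k\|,\qquad V_k=\|v_k\|,\qquad W_k=G_k+wV_k.$$
We also define
$$\theta=\frac{\delta(1-\sigma)\eta w^2}{1+2L},\qquad B=\frac1\theta+\frac1w\ge2,\qquad \bar W=\frac{2\sqrt{2LK}}{1-\beta}.$$
Here and in Section 3, $f(x^0)-\inf f\le K$, and $N\ge1$ is any integer such that $G_k\ge1$ for all $k<N$.

**Lemma 1.** *For all $k<N$:*

*(a) the search terminates and $t_k\ge\theta G_k/W_k$;*

*(b) $W_{k+1}\le G_k+(\rho-1)V_{k+1}\le\rho W_k$;*

*(c) $V_{k+1}\le Bt_k^2W_k$;*

*(d) $R_{k+1}\le R_k$ and $1\le W_k\le\bar W$.*

*Moreover,*
$$\prod_{k<N}t_k\ge\frac{(\rho B)^{-N}}{\bar W}.\tag{7}$$

*Proof.* (a) Let $t=\xi G_k/W_k$ with $0<\xi\le\theta/\delta<1$. Then $t\le\xi$ and $tV_k\le\xi G_k/w$, so $\|\gamma_k(t)-x^k\|\le2tG_k/w$. The descent lemma gives
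$$\begin{aligned}
f(\gamma_k(t))-f(x^k)&\le-\eta tG_k^2+t^2G_kV_k+\frac{2Lt^2G_k^2}{w^2}\\
&\le-tG_k^2\Big(\eta-\frac{\xi(1+2L)}{w^2}\Big)\le-btG_k^2 .
\end{aligned}$$
Every such $t$ passes even the monotone test, and (a) follows.

(b) Combine $G_{k+1}\le G_k+LV_{k+1}$ and $V_{k+1}\le G_k+\beta V_k$ with (6).

(c) By (5), $V_{k+1}\le t_kG_k+t_k^2V_k$. Now use $G_k\le t_kW_k/\theta$ and $V_k\le W_k/w$.

(d) Since $f(x^{k+1})\le R_k$, we have $R_{k+1}\le R_k\le f(x^0)$. Hence $G_k^2\le2L(f(x^k)-\inf f)\le2LK$. By induction, $V_k\le\sqrt{2LK}/(1-\beta)$. This gives $W_k\le\bar W$, while $W_k\ge G_k\ge1$.

Finally, (a)–(c) give $W_{k+1}\le\rho Bt_kW_k$. Multiplying these inequalities for $k\le N-2$, and using $t_{N-1}\ge\theta/W_{N-1}$, yields (7). ∎

## 3 Complexity analysis

The stepsizes are not bounded away from zero, so the decrease guaranteed by a single test is too weak for our purposes. The next lemma uses two consecutive tests. It shows that a small decrease is possible only if $W_k$ contracts by the square of that decrease.

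**Lemma 2.** *Let $c_*=b^{3/2}/(2\rho B)$. For $1\le k<N$,*
$$R_{k-1}-f(x^{k+1})\ge c_*\sqrt{\frac{W_{k+1}}{W_{k-1}}}.$$

*Proof.* Write $D=R_{k-1}-f(x^{k+1})$ and $W=W_{k-1}$. The tests at iterations $k$ and $k-1$ give
$$D\ge bt_kG_k^2\ge bt_k,\qquad f(x^{k+1})-f(x^k)\ge bt_{k-1}-D.\tag{8}$$
We must show that $W_{k+1}\le AD^2W$, where $A=4\rho^2B^2/b^3$.

If $t_k\ge\theta/2$, then $D\ge b/(2B)$, and $W_{k+1}\le\rho^2W\le AD^2W$.

Assume from now on that $t_k<\theta/2$. Lemma 1(a) gives $G_k\le W_k/2$, so by Lemma 1(c)
$$W_k\le2wV_k\le2Bt_{k-1}^2W.\tag{9}$$
If $bt_{k-1}\le2D$, then $W_{k+1}\le\rho W_k\le8\rho BD^2W/b^2\le AD^2W$.

It remains to treat the case $bt_{k-1}>2D$. Let $X=2B^2D^2W/b^2$, so that $AD^2W=2\rho^2X/b$. By Lemma 1(c), (8) and (9),
$$V_{k+1}\le2B^2t_k^2t_{k-1}^2W\le\frac{t_{k-1}^2X}{G_k^4}.$$
By Lemma 1(b), $W_{k+1}\le\rho\max\{G_k,V_{k+1}\}$. If $V_{k+1}\ge G_k$, this is at most $\rho X$, and we are done. Otherwise, (8) and the descent lemma give
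$$\frac{bt_{k-1}}2<f(x^{k+1})-f(x^k)\le G_kV_{k+1}+\frac L2V_{k+1}^2\le\rho G_kV_{k+1}\le\frac{\rho t_{k-1}^2X}{G_k^3}.$$
Hence $G_k\le G_k^3\le2\rho X/b$, and $W_{k+1}\le\rho G_k\le2\rho^2X/b$. ∎

We can now prove the upper bound. As in [11], we follow the indices that attain the reference value.

**Proposition 1.** *Let Assumption 1 hold. There is a constant $C$ such that, for all $M\ge0$ and $K\ge1$,*
$$\mathcal N(M,K)\le C(M+1)K\min\{\rho^{M/2},K^{1/4}\}.$$
*A bound of the same form holds for the number of function evaluations.*

*Proof.* We may assume $N\ge3$. Let $q_0=N-1$. While $q_i\ge2$, choose $q_{i+1}\ge0$ with
$$q_i-2-M\le q_{i+1}\le q_i-2,\qquad f(x^{q_{i+1}})=R_{q_i-2}.$$
The process stops at some $q_m\le1$, and $N\le2+m(M+2)$. The differences $f(x^{q_{i+1}})-f(x^{q_i})$ sum to at most $K$. Lemma 2, with $k=q_i-1$, thus gives
$$K\ge c_*\sum_{i=0}^{m-1}\sqrt{\frac{W_{q_i}}{W_{q_i-2}}}.\tag{10}$$

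We use (10) in two ways. First, each term is at least $\bar W^{-1/2}$, so $m\le CK^{5/4}$.

Second, Lemma 1(b) gives $W_{q_i-2}\le\rho^MW_{q_{i+1}}$. By the arithmetic–geometric mean inequality and $e^{-x}\ge1-x$,
$$K\ge c_*\rho^{-M/2}\,m\Big(\frac{W_{q_0}}{W_{q_m}}\Big)^{1/(2m)}\ge c_*\rho^{-M/2}\Big(m-\frac12\ln\bar W\Big).$$
Since $\ln\bar W\le CK$, we get $m\le CK\rho^{M/2}$. The two bounds on $m$ prove the claim on iterations.

Iteration $k$ evaluates $f$ exactly $1+\ln(1/t_k)/\ln(1/\delta)$ times. By (7), the total is at most $C(N+\ln\bar W)$. ∎

**Remark 1.** For $M=0$, Proposition 1 gives $\mathcal O(\epsilon^{-2})$. In our setting, the order obtained in [5, Proposition 8] therefore holds without [5, Assumption 4].

### 3.1 The case of small stepsizes

For small $\alpha L$, the classical energy argument for the pure heavy-ball method (see, e.g., [17]) survives backtracking.

**Proposition 2.** *Let Assumption 1 hold and let $\alpha L<2(1-\beta)$. There is a constant $C$ such that $\mathcal N(M,K)\le CK$ for all $M\ge0$ and $K\ge1$.*

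*Proof.* By (5), $g_k=(\beta t_k^2v_k-v_{k+1})/a(t_k)$, where $t_k^2\le a(t_k)\le1$. The descent lemma gives
$$f(x^{k+1})\le f(x^k)-\Big(1-\frac L2\Big)V_{k+1}^2+\beta V_kV_{k+1}.$$
So $f(x^k)+\frac\beta2V_k^2$ decreases by at least $(1-\beta-L/2)V_{k+1}^2$ at iteration $k$. It follows that $\sum_{k\le N}V_k^2\le CK$.

Let $k<N$. If $V_k\le\eta\theta/4$, then $W_k\le2G_k$ and $t_k\ge\theta/2$, so $V_{k+1}\ge\eta t_kG_k-V_k\ge\eta\theta/4$. Thus $V_k^2+V_{k+1}^2\ge(\eta\theta/4)^2$ for every $k<N$, and $N\le CK$. ∎

### 3.2 Monotone backtracking

For line searches, Dai [4] suggested using the nonmonotone test only at the first trial point. We call *modified search* the corresponding variant of (4), in which $R_k$ is replaced by $f(x^k)$ whenever $t<1$. The test for the pure heavy-ball step is unchanged.

**Proposition 3.** *Let Assumption 1 hold. There is a constant $C$ such that, for all $M\ge0$ and $K\ge1$, the method with the modified search needs at most $C(M+1)K$ iterations and function evaluations.*

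*Proof.* The proof of Lemma 1 applies without change. We build a chain of indices from $N$ down to $0$. From an index $q\ge1$ we move as follows.

- If $t_{q-1}=1$, we move to an index of the memory window that attains $R_{q-1}$. The index drops by at most $M+1$, and the objective value rises by at least $b$.
- If $t_{q-1}<1$, we move to $q-1$. The objective value rises by at least $bt_{q-1}$.

There are at most $K/b$ moves of the first kind. If $m$ is the number of moves of the second kind, then $N\le(M+1)K/b+m$. This settles the case $m\le N/2$.

If $m>N/2$, the arithmetic–geometric mean inequality and (7) give
$$\frac Kb\ge m\Big(\frac{(\rho B)^{-N}}{\bar W}\Big)^{1/m}\ge\frac{m-\ln\bar W}{(\rho B)^2}.$$
Hence $N<2m\le CK$. Function evaluations are counted as in Proposition 1. ∎

## 4 A matching lower bound

We return to the original search (4) and show that Proposition 1 cannot be improved under the following assumption.

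**Assumption 2.** The parameters satisfy $\alpha L>4(1-\beta)$ and $\sigma\le\beta^2/2$.

The experiments in [5] use $\alpha=1$, $\beta=0.9$, $\eta=0.125$ and $\sigma=10^{-7}$. These values satisfy Assumptions 1 and 2 for every $L>0.4$.

### 4.1 Interpolation tools

We need two known facts from smooth interpolation (see [16] and, for the control of the infimum, [7]). We include their short proofs.

**Lemma 3.** *Let $\ell>0$, and let $g,g',I\in\mathbb R$ satisfy*
$$\Big|I-\frac{(g+g')\ell}2\Big|\le\frac{L\ell^2}4-\frac{(g-g')^2}{4L}.$$
*Then some $L$-smooth function $p$ on $[0,\ell]$ has $p'(0)=g$, $p'(\ell)=g'$ and $p(\ell)-p(0)=I$.*

*Proof.* The hypothesis implies $|g-g'|\le L\ell$. Hence the $L$-Lipschitz functions
$$\min\{g+Ly,\ g'+L(\ell-y)\},\qquad\max\{g-Ly,\ g'-L(\ell-y)\}$$
have end values $g$ and $g'$. Their integrals are the two extreme admissible values of $I$. Take for $p'$ a suitable convex combination of the two. ∎

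**Lemma 4.** *Let $F$ be $L$-smooth and let $x^0,\dots,x^m$ be given points. There is a coercive $L$-smooth function $f\ge F$, with the same values and gradients as $F$ at these points, such that*
$$\inf f\ge\mu:=\min_k\Big\{F(x^k)-\frac{\|\nabla F(x^k)\|^2}{2L}\Big\}.$$

*Proof.* Let $q_k(x)=F(x^k)+\nabla F(x^k)^\top(x-x^k)+\frac L2\|x-x^k\|^2$, so that $q_k\ge F$ and $q_k\ge\mu$. Write $q_k(x)+\frac L2\|x\|^2=L\|x-z_k\|^2+r_k$, and define
$$\Phi(x)=\min_\pi\Big\{L\Big\|x-\sum_k\pi_kz_k\Big\|^2+\sum_k\pi_kr_k\Big\},$$
where $\pi$ ranges over the unit simplex. This is the Moreau envelope of a closed convex function with compact domain, so it is convex and $2L$-smooth. Therefore $f=\Phi-\frac L2\|\cdot\|^2$ is $L$-smooth. It is coercive, and $f\le q_k$ for all $k$.

Let $\psi$ be convex with $\psi\le L\|\cdot-z_k\|^2+r_k$ for all $k$. For any $\pi$, setting $\bar z=\sum_k\pi_kz_k$, we have
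$$\psi(x)\le\sum_k\pi_k\psi(x-\bar z+z_k)\le L\|x-\bar z\|^2+\sum_k\pi_kr_k.$$
Thus $\psi\le\Phi$. Taking $\psi=F+\frac L2\|\cdot\|^2$ and $\psi=\mu+\frac L2\|\cdot\|^2$ gives $f\ge F$ and $f\ge\mu$. Finally, $F\le f\le q_k$ forces equal values and gradients at $x^k$. ∎

If $x^0,\dots,x^m$ are the first iterates of the method on $F$, they are also its first iterates on $f$. Indeed, accepted values are unchanged, and rejected values can only increase.

### 4.2 A slow run

We prescribe a trajectory and then interpolate, as in [2]. The objective is separable. As in [7], fresh coordinates raise its value without changing the gradients seen by the method. As in [8], the coordinates start exponentially close to a maximizer and leave it one after another.

The run consists of periods of $M+1$ iterations. In each period, one coordinate falls along a concave parabola, climbs back at nearly constant speed, and is stopped by a single short step.

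**Proposition 4.** *Let Assumptions 1 and 2 hold, with $\alpha=1$. There are constants $\bar\tau<1$, $C_1\ge4$ and $C_2$ with the following property. Let $\tau\le\bar\tau$ be a power of $\delta$, and let $J\ge1$ and $P\ge2\log_\rho(1/\tau)+C_1$ be integers. Then there are an $L$-smooth $F:\mathbb R^J\to\mathbb R$ and a point $x^0$ such that the method with $M=P-1$ satisfies, for all $k\le JP-3$,*
$$\|g_k\|\ge1,\qquad F(x^k)-\frac{\|g_k\|^2}{2L}\ge F(x^0)-C_2(J\tau+\tau^{-4}).\tag{11}$$

*Proof.* We require finitely many times that $\tau$ be small or $C_1$ large. The other constants do not depend on these choices, nor on $P$ or $J$.

Fix $\nu\in(0,1/4]$ with $(1-\nu)L>4(1-\beta)$, and set
$$\lambda=\min\{L,1/2\},\qquad U=(\beta\tau)^{-2},\qquad\Gamma=(1-\beta)U.$$
We take $\tau$ so small that $\Gamma>(2+L)^2$.

We prescribe the stepsizes $\hat t_k=\tau$ if $P$ divides $k+1$, and $\hat t_k=1$ otherwise. Steps of the second type are called *full*. At least one of any two consecutive steps is full.

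Let $F(x)=\sum_{j=1}^Jp_j(x_j)$. With these stepsizes, the coordinate $y^k=x^k_j$, with $p=p_j$, obeys
$$y^{k+1}=y^k+u_{k+1},\qquad u_{k+1}=\beta\hat t_k^{\,2}u_k-a(\hat t_k)p'(y^k),\qquad u_0=0.\tag{12}$$
Fix $j$ and let $T=jP$. *Period $j$* consists of the iterations $T-P,\dots,T-1$. Steps 1–4 construct $p$, and Step 5 verifies that the search returns $\hat t_k$.

*Step 1: waiting and falling.* For $k\le T-3$ we prescribe
$$p'(y^k)=-\min\{Ly^k,\Gamma\}.$$
We choose $y^0>0$ so that $Ly^k=1$ at $k=\max\{0,T-P-2\}$. This is possible because, with slope $-Ly$, the solution of (12) is positive, increasing and proportional to $y^0$.

Up to index $T-2$, the sequence $y^k$ increases, $0\le u_k\le\min\{y^k,U\}$, and each step multiplies $y^k$ by at most $2+L$. In particular,
$$1\le Ly^{T-P}\le(2+L)^2<\Gamma.$$
Before index $T-P$, each full step multiplies $y^k$ by at least $1+L$. Hence there are constants $C$ and $\zeta<1$ with
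$$|p'(y^k)|+|u_k|\le C\zeta^{T-P-k}\qquad(k\le T-P).\tag{13}$$

The steps $T-P,\dots,T-2$ are full. From index $T-P$ on, and as long as $Ly^k<\Gamma$, identities (6) give
$$Ly^{k+1}+wu_{k+1}=\rho(Ly^k+wu_k).$$
Such indices therefore satisfy $\rho^{k-(T-P)}\le(1+1/L)\Gamma$. So the first index $k'$ with $Ly^{k'}\ge\Gamma$ satisfies
$$T-P<k'\le T-P+2\log_\rho(1/\tau)+C.$$
For $k'\le k\le T-3$ we have $U-u_{k+1}=\beta(U-u_k)$. Let $S=k'+n_0$, where $n_0\ge1$ is a constant integer with $\beta^{n_0}\le\nu$. By taking $C_1$ large, we can make $T-3-S$ exceed any given constant. Moreover,
$$(1-\nu)U\le u_k\le U\qquad(S\le k\le T-2).\tag{14}$$

On $(-\infty,y^S]$ we define $p$ by $p'(y)=-\min\{Ly,\Gamma\}$ and $p(y^{T-P})=0$. This function is concave, and $u_{k+1}\ge a(\hat t_k)|p'(y^k)|$. Hence, for $k<S$,
$$p(y^{k+1})\le p(y^k)-b\hat t_k\,p'(y^k)^2.\tag{15}$$
Since $y^S\le\Gamma/L+(n_0+1)U$, it follows that
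$$-CU^2\le p(y^S)\le-b\Gamma^2.\tag{16}$$

*Step 2: climbing.* At $y^S,\dots,y^{T-3}$ the prescribed slope is $-\Gamma$. We assign values to these points in arithmetic progression, from $p(y^S)$ up to $p(y^{T-3})=-b\Gamma^2$.

By (14), consecutive points are at a distance $\ell\in[(1-\nu)U,U]$. Lemma 3 allows every increment in $[0,\ell(L\ell/4-\Gamma)]$, and $\ell(L\ell/4-\Gamma)\ge cU^2$ by the choice of $\nu$. By (16), our increments lie in $[0,CU^2/(T-3-S)]$. For $C_1$ large, $p$ thus extends to $[y^S,y^{T-3}]$.

Next, we prescribe $p'(y^{T-2})=0$ and $p(y^{T-2})=-b\Gamma^2$. Lemma 3 applies on $[y^{T-3},y^{T-2}]$, because $\Gamma\le L\ell/4$ implies $\Gamma\ell/2\le L\ell^2/4-\Gamma^2/(4L)$.

Together with (15), these choices give
$$p(y^{k+1})\le-b\,p'(y^k)^2\qquad(T-P\le k\le T-3).\tag{17}$$

*Step 3: landing.* By (12) and (14), $u_{T-1}=\beta u_{T-2}\in[\frac34\beta U,\beta U]$. Equivalently,
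$$\tfrac34\le\beta\tau^2u_{T-1}\le1.\tag{18}$$
Let $z=y^{T-1}-8/\lambda$ and $\phi(y)=\frac\lambda2\max\{y-z,0\}^2$. For $k\ge T-1$ we continue (12) with the slopes $e_k=\phi'(y^k)\ge0$.

We have $e_{T-1}=8$. For $\tau\le1/32$, (18) gives $u_T\in[1/2,1]$, and so $e_T\in[8,9]$. Then $u_{T+1}=\beta u_T-e_T\le-\frac78e_T$. By induction,
$$u_{k+1}\le-\tfrac78a(\hat t_k)e_k\le0\qquad(k\ge T).$$
Since $\phi$ is nondecreasing and $\lambda$-smooth, with $\lambda\le1/2$, and since $\sigma\le1/2$, we obtain
$$\phi(y^{k+1})\le\phi(y^k)-\tfrac12a(\hat t_k)e_k^2\le\phi(y^k)-b\hat t_ke_k^2\qquad(k\ge T).\tag{19}$$

For $k\ge T$, the sequence $e_k$ is nonincreasing, and $e_{k+1}\le(1-\frac78\lambda)e_k$ at each full step. Also, $|u_{k+1}|\le\beta|u_k|+e_k$. After increasing $C$ and $\zeta<1$ if necessary, we get
$$e_k+|u_k|\le C\zeta^{k-T}\qquad(k\ge T).\tag{20}$$
In particular, there is a constant $r$ such that $y^k\ge z-r$ for all $k\ge T-1$. On $[z-r,\infty)$ we set $p=h_j+\phi$. It remains to choose the height $h_j$ and to define $p$ on the gap $(y^{T-2},z-r)$, which contains no iterate.

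*Step 4: choice of the heights.* Steps 1–3, carried out for every $j$, determine all points $x^k$ and gradients $g_k$, independently of the heights. Let $Q(x)=\sum_{i\ne j}p_i(x_i)$. Summing (13) over $i>j$ and (20) over $i<j$, we find a constant $C_0$ such that
$$\sum_{i\ne j}\big(|p_i'(x_i^k)|+|x_i^k-x_i^{k-1}|\big)\le C_0\qquad(T-P\le k\le T).\tag{21}$$

At $k=T-2$, coordinate $j$ has slope $0$, and coordinate $j+1$, if present, has slope $-1$. The absolute values of the other slopes sum to at most $C\zeta^{P-2}$. For $C_1$ large, we thus have
$$\|g_{T-2}\|^2\le2,\qquad\|g_{T-1}\|^2\le\omega:=64+C_0^2.\tag{22}$$

By (15) for $i>j$ and (19) for $i<j$,
$$Q(x^{k+1})\le Q(x^k)-b\hat t_k\|\nabla Q(x^k)\|^2\qquad(T-P\le k<T).\tag{23}$$
At the points $x^{T-P},\dots,x^T$, the value of $p_i$ equals a fixed number plus $-(p_i')^2/(2L)$ if $i>j$, and a fixed number plus $(p_i')^2/(2\lambda)$ if $i<j$. So $Q(x^T)-Q(x^{T-P})$ does not depend on the heights, and by (21) its absolute value is at most $C$. Since
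$$F(x^T)-F(x^{T-P})=h_j+\phi(y^T)+Q(x^T)-Q(x^{T-P}),$$
we can choose $h_j$, with $|h_j|\le C$, so that
$$F(x^T)=F(x^{T-P})-\omega\tau.\tag{24}$$

We now fill the gap. Both end slopes are zero, and its length is $\ell\ge\frac34\beta U-C$. By Assumption 2, $b\Gamma^2\le\frac18L\beta^2U^2$, while $L\ell^2/4\ge\frac9{64}L\beta^2U^2-CU$. For $\tau$ small, we get $|h_j+b\Gamma^2|\le L\ell^2/4$, and Lemma 3 applies.

Values and slopes match at all junctions. Hence each $p_j$ is $L$-smooth on $\mathbb R$, and $F$ is $L$-smooth.

*Step 5: the search returns the prescribed stepsizes.* Coordinate $j$ has slope at most $-1$ for $\max\{0,T-P-2\}\le k\le T-3$. These ranges cover $0,\dots,JP-3$, which gives the first inequality in (11).

Let $H=F(x^{T-P})=Q(x^{T-P})$. By (17) and (23),
$$F(x^{k+1})\le H-b\|g_k\|^2\tag{25}$$
for $T-P\le k\le T-3$. By (5), (21) and the smoothness of $Q$,
$$|Q(\gamma_{T-1}(t))-Q(x^{T-1})|\le Ct\qquad(0\le t\le1).\tag{26}$$
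Thus $F(x^T)-F(x^{T-1})\ge8u_T-C\tau\ge3$ for $\tau$ small, and $F(x^{T-1})\le H-3$. By (22), inequality (25) also holds for $k=T-2$.

We may assume $\omega\tau\le b$. Then $F(x^k)\le H-b\le F(x^T)$ for $T-P<k<T$, and the analogous bound holds in every period. During period $j$, the memory window contains the index $T-P$ and no earlier multiple of $P$. Therefore
$$R_k=H\qquad(T-P\le k\le T-1).$$
By (25), all full steps are accepted. By (22) and (24), the stepsize $\tau$ passes the test at iteration $T-1$.

It remains to reject the larger trial stepsizes at that iteration. Let $\tau/\delta\le t\le1$. By (18), the $j$-th coordinate of $\gamma_{T-1}(t)-x^T$ is
$$\beta u_{T-1}(t^2-\tau^2)-8\big(a(t)-a(\tau)\big)\ge t\Big(\frac{3(1-\delta^2)}{4\tau}-8\Big),$$
which is positive for $\tau$ small. Since $p'\ge8$ on $[y^T,\infty)$, (24) and (26) give
$$F(\gamma_{T-1}(t))-H\ge t\Big(\frac{6(1-\delta^2)}{\tau}-C\Big)>0$$
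for $\tau$ small. So $t$ is rejected. By induction on $k$, the method generates $x^0,\dots,x^{JP-3}$.

Finally, during period $j$ we have
$$p(y^k)\ge-CU^2,\qquad Q(x^k)\ge H-C,\qquad\|g_k\|^2\le\Gamma^2+C.$$
As $H\ge F(x^0)-J\omega\tau$ and $U^2=(\beta\tau)^{-4}$, the second inequality in (11) follows. ∎

### 4.3 The complexity bound

It only remains to choose $\tau$ and $J$.

**Proposition 5.** *Let Assumptions 1 and 2 hold. There are constants $c$ and $K_0$ such that, for all $M\ge0$ and $K\ge K_0$,*
$$\mathcal N(M,K)\ge c\,(M+1)K\min\{\rho^{M/2},K^{1/4}\}.$$
*The bound is attained by functions with compact level sets. Together with Proposition 1, it shows that $\mathcal N(M,K)$ has exactly the order (3).*

*Proof.* Let $\Lambda=\min\{\rho^{M/2},K^{1/4}\}$, and set
$$C_3=\max\{\rho^{C_1/2},(2C_2)^{1/4}\},\qquad C_4=\frac{C_3}{\delta\bar\tau},\qquad K_0=\max\{C_4^4,1/L\}.$$

Suppose first that $\Lambda\ge C_4$. Choose a power $\tau$ of $\delta$ in $[C_3/\Lambda,\,C_3/(\delta\Lambda)]$, and let $P=M+1$. Then
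$$\tau\le\bar\tau,\qquad P\ge2\log_\rho(1/\tau)+C_1,\qquad C_2\tau^{-4}\le K/2.$$
Let $J=\lfloor K/(2C_2\tau)\rfloor$. The last inequality shows that $J\ge1$, so $J\ge K/(4C_2\tau)$.

Apply Proposition 4, and then Lemma 4 to the points $x^0,\dots,x^{JP-3}$. We obtain a coercive $L$-smooth $f$ with $f(x^0)-\inf f\le K$, on which $\|g_k\|\ge1$ for all $k\le JP-3$. Hence
$$\mathcal N(M,K)\ge JP-2\ge JP/2\ge c(M+1)K\Lambda.$$

Suppose now that $\Lambda<C_4$. Since $K\ge K_0$, we have $\rho^{M/2}<C_4$, so $(M+1)\Lambda$ is bounded by a constant. On $F(y)=-y$, all full steps are accepted, and each has length at most $1/(1-\beta)$. Lemma 4 then gives
$$\mathcal N(M,K)\ge(1-\beta)\Big(K-\frac1{2L}\Big)\ge\frac{(1-\beta)K}2,$$
which completes the proof. ∎

**Remark 2.** The exponential factor does not require a large stepsize. For $\alpha=1/L$ and $\beta=0.9$ we have $\rho\approx2.55$. With the memory $M=20$ used in [5], this gives $\rho^{M/2}>10^4$. We have not optimized the constants in front of this factor.

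**Remark 3.** Proposition 1 relies on the heavy-ball form of $s_k$, and fails for arbitrary bounded directions even when $M=0$. In the original scaling, take $F(y)=-\epsilon y$ and $s_k=-1$. Each iteration lowers $F$ by at most $\epsilon\max_t(\eta\epsilon t-t^2)=\eta^2\epsilon^3/4$. Lemma 4 turns this into an $\Omega(\epsilon^{-3})$ lower bound.

## 5 Accumulation points in the strongly convex case

For the nonmonotone search, [5, Proposition 4] guarantees one stationary accumulation point. All accumulation points are stationary under an additional hypothesis on the curves [5, Proposition 5]. We show that this hypothesis cannot be dropped, even for the heavy-ball direction. The example is a three-cycle in the spirit of [13], arranged to pass through the minimizer.

**Proposition 6.** *Let Assumption 1 hold with $\alpha=1$, $\beta=0.9$ and $\sigma\eta\le10^{-2}$, and let $M\ge2$. There are a strongly convex $f:\mathbb R\to\mathbb R$ with Lipschitz derivative and a point $x^0$ such that every pure heavy-ball step is accepted, no iterate is stationary, and $\{x^k\}$ has two nonstationary accumulation points.*

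*Proof.* Let $f(0)=0$. Let $f'$ be the piecewise linear function with the following nodes, extended with slope $1$ outside $[-2,1.9]$.

| $x$ | $-2$ | $-1$ | $-0.9$ | $0$ | $0.45$ | $0.9$ | $1.35$ | $1.9$ |
|---|---|---|---|---|---|---|---|---|
| $f'(x)$ | $-5.96$ | $-2.71$ | $-0.09$ | $0$ | $1.305$ | $2.71$ | $3.61$ | $3.9$ |

All slopes of $f'$ lie in $[0.1,26.2]$, so $f$ is smooth and strongly convex, with minimizer $0$. For $j\ge0$, let $r_j=0.45^j$ and
$$x^{3j}=0.9+r_j,\qquad x^{3j+1}=-1-r_j,\qquad x^{3j+2}=0.45\,r_j.$$
Then $g_0=3.9$, and
$$g_{3j}=2.71+2r_j\ \ (j\ge1),\qquad g_{3j+1}=-2.71-3.25\,r_j,\qquad g_{3j+2}=1.305\,r_j.$$
Substitution shows that this is the pure heavy-ball sequence with $x^{-1}=x^0$.

Since $M\ge2$, we have $R_k\ge f(x^{3j})$ for $k=3j,\,3j+1,\,3j+2$. It thus suffices to check that $f(x^{3j})-f(x^{k+1})\ge10^{-2}g_k^2$ at these indices. Integration gives
$$f(-2)=4.5155,\quad f(-1)=0.1805,\quad f(0.45)<0.294,\quad f(0.9)=1.197,\quad f(1.9)>4.684.$$

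- For $k=3j$, we have $g_k^2\le15.21$. The difference exceeds $0.16$ if $j=0$, and equals $1.0165-0.625\,r_j^2>0.8$ if $j\ge1$.
- For $k=3j+1$, we have $g_k^2<36$. The difference exceeds $f(0.9)-f(0.45)>0.9$.
- For $k=3j+2$, we have $g_k^2<2r_j$. The difference is at least $2.71\cdot0.55\,r_j>r_j$.

All pure steps are therefore accepted. No iterate equals $0$, and the accumulation points are $0.9$, $-1$ and $0$. ∎

**Remark 4.** In this example $s_{3j+2}=0.9$ while $g_{3j+2}\to0$, so [5, Assumption 4] fails. No backtracking occurs, so the example also applies to the modified search of Section 3.2.

## 6 Conclusions

We have shown that, under Assumption 1, the heavy-ball method with parabolic searches needs $\mathcal O(\epsilon^{-2})$ iterations for every fixed memory, without any bound on the ratio of momentum to gradient. Under Assumption 2 as well, its worst-case complexity has exactly the order (3) for large $K$. The guarantee for nonmonotone line searches, which is linear in the memory, therefore does not extend to this curve search. It is recovered by reserving the nonmonotone test for the pure heavy-ball step.

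The range $2(1-\beta)\le\alpha L\le4(1-\beta)$ is covered only by our upper bound, as is the case $\sigma>\beta^2/2$ with larger $\alpha L$. Our hard instances also use one coordinate per period, and we have not established the lower bound in fixed dimension.

## References

[1] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20:2833–2852, 2010.

[3] C. Cartis, Ph. R. Sampaio, and Ph. L. Toint. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. *Optimization*, 64:1349–1361, 2015.

[4] Y.-H. Dai. On the nonmonotone line search. *J. Optim. Theory Appl.*, 112:315–330, 2002.

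[5] F. Donnini, M. Lapucci, and P. Mansueto. Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches. arXiv:2505.19705, 2025.

[6] F. Donnini and P. Mansueto. A heavy-ball type curve search method for smooth convexly constrained optimization. arXiv:2603.19032, 2026.

[7] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020. arXiv:1910.01845.

[8] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *NeurIPS*, 2017.

[9] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025. arXiv:2307.11291.

[10] G. N. Grapiglia and E. W. Sachs. A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072, 2019.

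[11] L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.*, 23:707–716, 1986.

[12] M. Lapucci and D. Scuppa. Fully convergent projection-based methods with momentum under nonconvex geometric constraints. arXiv:2607.22510, 2026.

[13] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26:57–95, 2016.

[14] J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

[15] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4(5):1–17, 1964.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 27:1283–1313, 2017.

[17] S. K. Zavriev and F. V. Kostyuk. Heavy-ball method in nonconvex optimization problems. *Comput. Math. Model.*, 4:336–341, 1993.
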